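# Two Hidden ReLU Layers and Free Knot Linear Splines: The Sharp Constant Is 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with scalar input and output and two hidden layers of widths $n_1,n_2$ has enough parameters for all continuous piecewise linear (CPL) splines with about $\frac12n_1n_2$ free knots. We prove that the largest $N$ for which it represents every CPL spline with $N$ knots is $\frac38n_1n_2+O(n_1+n_2)$. The obstruction comes from splines that are first convex and then concave, and it persists if we only ask for arbitrarily good $L^1$ approximation on a compact interval. The matching construction lets units of opposite sign partly cancel each other. We also show that the number of breakpoints that can be freely prescribed drops from about $n_1n_2$ to $\frac12n_1n_2+O(n_1+n_2)$ if their coefficients must be comparable in size, uniformly in the positions. For a fixed number $d\ge2$ of outputs, the constant $\frac38$ is replaced by $\frac1{2d}$.

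## 1 Introduction

We consider the functions computed by a one-dimensional ReLU network with two hidden layers of widths $n_1,n_2\ge1$,

$$
f(t)=c^{(3)}t+b^{(3)}+\sum_{j=1}^{n_2}a^{(3)}_j\,\sigma\Big(\sum_{k=1}^{n_1}a^{(2)}_{j,k}\,\sigma\big(a^{(1)}_kt+b^{(1)}_k\big)+c^{(2)}_jt+b^{(2)}_j\Big),\qquad t\in\mathbb R, \tag{1.1}
$$

where $\sigma(x)=\max\{x,0\}$. Following Plonka, Riebe and Kolomoitsev [6], we write $\mathcal Y_{n_1,n_2}$ for the set of these functions. The terms $c^{(2)}_jt$ and $c^{(3)}t$ form the *source channel*. Without them we obtain the conventional model $\mathcal Y^0_{n_1,n_2}$.

Let $\Sigma_N$ be the set of CPL splines

$$
s(t)=q(t)+\sum_{k=1}^N\alpha_k\,\sigma(t-\xi_k),\qquad \xi_1<\dots<\xi_N,\quad \alpha_k\in\mathbb R, \tag{1.2}
$$

where $q$ is a linear polynomial. The *coefficient* $\alpha_s(\xi)$ of $s$ at a point $\xi$ is the jump of $s'$ at $\xi$. A breakpoint is *active* if its coefficient is nonzero.

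A function in $\mathcal Y_{n_1,n_2}$ has at most $n_1n_2+n_1+n_2$ breakpoints, see [1, 6, 7]. For $n_2\ge2$, Theorem 3.9 in [6] shows that this many active breakpoints can be placed at arbitrary positions. The coefficients are then largely dictated by the positions. We ask how much of this theorem survives when the coefficients are prescribed as well. Thus we want to determine

$$
N(n_1,n_2):=\max\{N:\ \Sigma_N\subseteq\mathcal Y_{n_1,n_2}\}.
$$

After normalization, the network has $n_1n_2+n_1+2n_2+2$ real parameters [6, Corollary 3.5], and the spline has $2N+2$. Hence $N(n_1,n_2)\le\frac12n_1n_2+O(n_1+n_2)$. We know of no better upper bound in the literature.

In the other direction, Daubechies, DeVore, Foucart, Hanin and Petrova [2, Section 3] represent every spline on $[0,1]$ with $\lfloor (W-2)/6\rfloor(W-2)$ knots by two hidden layers of width $W\ge8$. This gives the constant $\frac16$. Shen, Yang and Zhang [8, Lemma 2.2] use widths $2m$ and $2n+1$ to reproduce the linear interpolant of $m(n+1)+1$ samples outside $m$ exceptional intervals, which corresponds to the constant $\frac14$. More recent constructions of this type appear in [4, 5]. In particular, Nagler [4, Section 4.2] lets a unit of the second layer vanish at one knot in each group of knots, with slope given by the positive or negative part of the required coefficient. The one-point chains used below are this device.

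Our main result, Theorem 3.1, gives

$$
N(n_1,n_2)=\tfrac38\,n_1n_2+O(n_1+n_2). \tag{1.3}
$$

The same formula holds for the conventional model when $n_1\ge2$ and $n_2\ge3$. So, as both widths grow, the network reaches exactly three quarters of the bound given by its parameter count. We do not determine the lower order terms in (1.3).

The loss arises because a unit of the second layer contributes with the same sign at all its zeros. Where the spline is convex, a negative unit can only correct a breakpoint that a positive unit has already produced. It must spend half of its parameters on matching positions. Our construction shows that this is the only loss of leading order, whatever the signs and sizes of the coefficients. Both directions use the slope recursion in [6, Lemma 3.10].

Section 2 describes the zeros of a unit in terms of chains. In Section 3 we prove (1.3) and extend the upper bound to approximation. Section 4 shows that only about half of the breakpoints in [6, Theorem 3.9] can be made active in a uniform sense. Section 5 treats several outputs.

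## 2 Zeros and slopes in the second hidden layer

For $\mathbf x=(x_1,\dots,x_{n_1})$ with $x_1<\dots<x_{n_1}$, let $S(\mathbf x)$ be the linear space of CPL functions whose breakpoints are among the $x_\nu$. For $a\ne0$, the function $\sigma(at+b)$ differs from $|a|\sigma(t+b/a)$ by a linear polynomial. Moreover, positive factors commute with $\sigma$. Therefore $\mathcal Y_{n_1,n_2}$ consists exactly of the functions

$$
f=q+\sum_{j=1}^{n_2}\epsilon_j\,\sigma(g_j),\qquad \epsilon_j\in\{-1,1\},\quad g_j\in S(\mathbf x), \tag{2.1}
$$

with some $\mathbf x$ and some linear polynomial $q$, compare [6, Lemma 2.1 and Corollary 3.5]. We call $g_j$ a *unit* and $\epsilon_j$ its *sign*.

Put $x_0=-\infty$ and $x_{n_1+1}=\infty$. We call $x_0,\dots,x_{n_1+1}$ the *nodes*, and $I_\nu=(x_\nu,x_{\nu+1})$, $\nu=0,\dots,n_1$, the *cells*. A function $g\in S(\mathbf x)$ *crosses* at $\xi\in I_\nu$ with *weight* $w>0$ if $g(t)=\pm w(t-\xi)$ on $I_\nu$. There is at most one crossing of $g$ in each cell. At every point $\xi$ that is not a node, (2.1) gives

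$$
\alpha_f(\xi)=\sum_{j:\ g_j\text{ crosses at }\xi}\epsilon_j\,w_j(\xi), \tag{2.2}
$$

where $w_j(\xi)$ is the weight of the crossing.

If $g$ crosses at $z_{\nu-1}\in I_{\nu-1}$ and at $z_\nu\in I_\nu$, then the two weights satisfy

$$
w_\nu\,(z_\nu-x_\nu)=w_{\nu-1}\,(x_\nu-z_{\nu-1}), \tag{2.3}
$$

since both sides equal $|g(x_\nu)|$. This is the recursion of [6, Lemma 3.10].

A *chain* is a sequence $(z_\nu,w_\nu)_{\nu=a}^b$ with $z_\nu\in I_\nu$ and $w_\nu>0$ that satisfies (2.3) for $a<\nu\le b$. It *occupies* the nodes $x_a,\dots,x_{b+1}$. Thus a chain with $\ell$ points occupies $\ell+1$ nodes, and it has only one free weight once its points are fixed.

**Lemma 2.1.**

*(a) Any set of crossings of a function $g\in S(\mathbf x)$ splits into chains that occupy pairwise disjoint sets of nodes.*

*(b) Conversely, given chains that occupy pairwise disjoint sets of nodes, there is a function $g\in S(\mathbf x)$ whose crossings and weights are exactly those of the chains.*

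*Proof.* For (a), split the cells containing the given crossings into maximal blocks of consecutive cells and use (2.3).

For (b), we first define heights $h_1,\dots,h_{n_1}$. If a cell adjacent to $x_\nu$ contains a chain point $z$ with weight $w$, put $h_\nu=w|z-x_\nu|$. Otherwise put $h_\nu=1$. If both adjacent cells contain chain points, then these belong to the same chain, and the two definitions agree by (2.3).

Set $g(x_\nu)=\pm h_\nu$, where the sign changes across a bounded cell exactly if that cell contains a chain point, and interpolate linearly. On an unbounded cell, continue $g$ linearly through $(z,0)$ if the cell contains a chain point $z$, and as a constant otherwise. Then $g(t)=\pm w(t-z)$ on each cell with a chain point, and $g$ has no other zeros. ∎

The coefficients at the nodes can be corrected by a single unit.

**Lemma 2.2.** *Every $r\in S(\mathbf x)$ has the form $q\pm\sigma(g)$ with a linear polynomial $q$ and $g\in S(\mathbf x)$.*

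*Proof.* Let $\lambda$ be the slope of $r$ on $I_0$. Then $r(t)-\lambda t$ is constant on $I_0$ and linear on $I_{n_1}$, so it is bounded from below or from above. Hence there is a linear polynomial $q$ with $q\le r$ or with $q\ge r$ on $\mathbb R$. Accordingly, $r=q+\sigma(r-q)$ or $r=q-\sigma(q-r)$. ∎

**Corollary 2.3.** *Let a finite family of chains be given, each with a sign. Assume that every node is occupied by at most $p_+$ positive and at most $p_-$ negative chains. Let $s$ be a CPL spline whose coefficient at each point other than a node is the signed sum of the chain weights at that point. Then $s\in\mathcal Y_{n_1,p_++p_-+1}$.*

*Proof.* Go through the positive chains in the order of their first nodes. An earlier chain that shares a node with the current one must occupy its first node. There are at most $p_+-1$ such chains. We can therefore distribute the positive chains among $p_+$ units so that chains of the same unit share no node. We treat the negative chains in the same way.

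Lemma 2.1(b) provides the units $g_j$. By (2.2), the difference $s-\sum_j\epsilon_j\sigma(g_j)$ lies in $S(\mathbf x)$, and Lemma 2.2 completes the proof. ∎

## 3 Representation of arbitrary CPL splines by two hidden layers

The aim of this section is the following theorem.

**Theorem 3.1.** *For all $n_1,n_2\ge1$,*

$$
n_1+\Big\lfloor\frac{n_2-1}{4}\Big\rfloor\Big\lceil\frac{3(n_1+1)}{2}\Big\rceil\ \le\ N(n_1,n_2)\ \le\ \frac38\,(n_1+4)(n_2+3).
$$

The two inequalities follow from Theorems 3.2 and 3.4.

### 3.1 Construction of networks with prescribed knots and coefficients

We use groups of two positive and two negative units. Each group produces three knots for every two cells. Two of these knots are crossed by one unit of each sign, and the coefficient is the difference of the weights. At each node we may choose which of the two signs has to obey (2.3). This choice makes room for the third knot, whatever its sign.

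**Theorem 3.2.** *Let $n_1\ge1$, $k\ge0$ and $N=n_1+k\lceil3(n_1+1)/2\rceil$. Then $\Sigma_N\subseteq\mathcal Y_{n_1,4k+1}$.*

*Proof.* 1. Let $s\in\Sigma_N$. We choose $x_1,\dots,x_{n_1}$ among its $N$ knots so that each cell with even index contains $2k$ of the remaining knots and each cell with odd index contains $k$. We split the remaining knots into $k$ groups. Each group has one knot $z_\nu$ in every cell $I_\nu$ and one further knot $\zeta_\nu$ in every even cell.

By Corollary 2.3, it suffices to produce the coefficients of one group by chains such that every node is occupied at most twice with each sign.

2. For even $\nu$, let $\delta_\nu=\delta_{\nu+1}\in\{+,-\}$ be the sign of $\alpha_s(\zeta_\nu)$. We take the one-point chain $(\zeta_\nu,|\alpha_s(\zeta_\nu)|)$ with this sign. If $\alpha_s(\zeta_\nu)=0$, we omit the chain and choose the sign $+$. Every node $x_\nu$ is occupied by at most one of these chains, and its sign is $\delta_\nu$.

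3. Put $\rho_\nu=(x_\nu-z_{\nu-1})/(z_\nu-x_\nu)>0$ for $\nu=1,\dots,n_1$. Starting from $w_0^+=T$, define $w_\nu^+$ and $w_\nu^-$ recursively by

$$
w_\nu^+-w_\nu^-=\alpha_s(z_\nu)\quad(0\le\nu\le n_1),\qquad
w_\nu^{\delta_\nu}=\rho_\nu\,w_{\nu-1}^{\delta_\nu}\quad(1\le\nu\le n_1). \tag{3.1}
$$

By induction, $w_\nu^\pm-T\rho_1\cdots\rho_\nu$ does not depend on $T$. Hence all these numbers are positive for sufficiently large $T$.

For each sign $\epsilon$, cut the sequence $(z_\nu,w_\nu^\epsilon)_{\nu=0}^{n_1}$ between the indices $\nu-1$ and $\nu$ whenever $\delta_\nu\ne\epsilon$. By the second equation in (3.1), the pieces are chains. We give them the sign $\epsilon$. By the first equation, they produce the coefficient $\alpha_s(z_\nu)$ at $z_\nu$.

4. Among the chains of step 3, a finite node $x_\nu$ is occupied by one of sign $\delta_\nu$ and by two of the opposite sign. Step 2 adds at most one chain of sign $\delta_\nu$. An infinite node is occupied by one chain of each sign from step 3 and by at most one chain from step 2. Thus no node is occupied more than twice with the same sign. ∎

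**Example 3.3.** Let $n_1=2$ and $k=1$, and let $s$ have the knots $1,\dots,7$ with coefficients $1,2,3,4,-3,-2,-1$. We take $\mathbf x=(3,5)$, $(z_0,z_1,z_2)=(2,4,6)$ and $(\zeta_0,\zeta_2)=(1,7)$. Then $\rho_1=\rho_2=1$, $\delta_1=+$ and $\delta_2=-$. With $T=7$ we obtain the following crossings, listed as (point, weight).

| unit | sign | $I_0$ | $I_1$ | $I_2$ |
|---|---|---|---|---|
| $g_1$ | $+$ | $(1,1)$ | none | $(6,1)$ |
| $g_2$ | $+$ | $(2,7)$ | $(4,7)$ | none |
| $g_3$ | $-$ | $(2,5)$ | none | $(7,1)$ |
| $g_4$ | $-$ | none | $(4,3)$ | $(6,3)$ |

The coefficients at $2,4,6$ are $7-5$, $7-3$ and $1-3$, as required. A fifth unit corrects the coefficients at $3$ and $5$.

### 3.2 Splines that cannot be represented

A spline (1.2) has *type* $(N_+,N_-)$ if its first $N_+\ge1$ coefficients are positive and its remaining $N_-\ge1$ coefficients are negative. It is *balanced* if also $|N_+-N_-|\le1$.

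We use two standard facts about a countable field $K\subset\mathbb R$. A field generated over $K$ by $D$ numbers contains at most $D$ numbers that are algebraically independent over $K$. Further, almost every vector in $\mathbb R^N$ has entries that are algebraically independent over $K$.

**Theorem 3.4.** *Let $s$ have type $(N_+,N_-)$ and arbitrary knots, and let its coefficients be algebraically independent over $K=\mathbb Q(\xi_1,\dots,\xi_N)$. If $s\in\mathcal Y_{n_1,n_2}$, then*

$$
4\big(\sqrt{N_+}+\sqrt{N_-}\big)^2\le(n_1+4)(3n_2+8). \tag{3.2}
$$

*If $s$ is also balanced, then $N\le\frac38(n_1+4)(n_2+3)$.*

*Proof.* 1. Write $s$ in the form (2.1), with $p_+$ positive and $p_-$ negative units. Choose a point $c\in(\xi_{N_+},\xi_{N_++1})$ that is not a node. Let $m_+$ and $m_-$ be the numbers of finite nodes to the left and to the right of $c$.

Let $X$ be the set of knots of $s$ to the left of $c$ that are not nodes. Then $|X|=N_+-e$, where $e\le m_+$ is the number of knots among $x_1,\dots,x_{m_+}$.

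2. Apply Lemma 2.1(a) to the crossings of each unit at points of $X$. Let $Z_\pm$ be the total number of these crossings for the units of sign $\pm$, and let $C_\pm$ be the corresponding number of chains. These chains occupy only nodes among $x_0,\dots,x_{m_++1}$. Since a chain with $\ell\ge1$ points occupies $\ell+1$ nodes,

$$
Z_++C_+\le p_+(m_++2),\qquad 2C_-\le Z_-+C_-\le p_-(m_++2). \tag{3.3}
$$

3. By (2.2), some positive unit crosses at each point of $X$. Hence

$$
N_+\le Z_++m_+ .
$$

By (2.2) and (2.3), the coefficients at the points of $X$ lie in the field generated over $K$ by one weight from each chain and by $x_1,\dots,x_{m_+}$. At least $e$ of these nodes already lie in $K$. Algebraic independence gives $N_+-e\le C_++C_-+m_+-e$, that is,

$$
N_+\le C_++C_-+m_+ .
$$

We add the two estimates and use (3.3). This yields $2N_+\le(p_++\frac12p_-+2)(m_++2)$. The same argument applies to $-s(-t)$, for which the two signs and the two sides of $c$ are interchanged. Since $p_++p_-=n_2$, we obtain

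$$
4N_\pm\le(p_\pm+n_2+4)(m_\pm+2).
$$

4. Take square roots, add, and apply the Cauchy–Schwarz inequality. With $m_++m_-=n_1$, this proves (3.2).

In the balanced case, $(\sqrt{N_+}+\sqrt{N_-})^2\ge2N-1$. Therefore

$$
8N\le(n_1+4)(3n_2+8)+4\le(n_1+4)(3n_2+9).\qquad ∎
$$

Theorems 3.2 and 3.4 prove Theorem 3.1.

**Remark 3.5.** Theorem 3.4 holds on every mesh. For an explicit example, take $\xi_k=k$ and $|\alpha_k|=\exp(\sqrt{\pi_k})$, where $\pi_k$ is the $k$-th prime. These coefficients are algebraically independent by the Lindemann–Weierstrass theorem.

**Corollary 3.6.** *For $n_1\ge2$ and $n_2\ge3$, the largest $N$ with $\Sigma_N\subseteq\mathcal Y^0_{n_1,n_2}$ is $\frac38n_1n_2+O(n_1+n_2)$. With or without source channel, the smallest value of $n_1+n_2$ for which two hidden layers represent all of $\Sigma_N$ is $\sqrt{32N/3}+O(1)$.*

*Proof.* The identities $t-x_1=\sigma(t-x_1)-\sigma(x_1-t)$ and $q=\sigma(q)-\sigma(-q)$ show that

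$$
\mathcal Y_{n_1-1,n_2-2}\subseteq\mathcal Y^0_{n_1,n_2}\subseteq\mathcal Y_{n_1,n_2}.
$$

The first assertion now follows from Theorem 3.1. Its upper bound also gives $n_1+n_2+7\ge2\sqrt{8N/3}$. Its lower bound shows that $n_1=n_2=\sqrt{8N/3}+O(1)$ suffices. ∎

### 3.3 Splines that cannot be approximated

Sets of network functions need not be closed, see for example [3]. Theorem 3.4 therefore leaves open whether larger spline classes can be approximated to arbitrary accuracy with fixed widths. In a convergent sequence of networks, several zeros with unbounded weights may merge into one knot, and the count of chains no longer applies. We show that the constant $\frac38$ is unchanged if the knots are generic as well.

**Lemma 3.7.** *Let $R_1,\dots,R_M$ be rational functions in $D$ variables with rational coefficients. Suppose that they are defined at points $y^{(i)}\in\mathbb R^D$ and that $R_\ell(y^{(i)})\to z_\ell\in\mathbb R$ as $i\to\infty$. Then $\mathbb Q(z_1,\dots,z_M)$ has transcendence degree at most $D$.*

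*Proof.* Any $D+1$ of the $R_\ell$ satisfy a nonzero polynomial relation over $\mathbb Q$. The relation passes to the limit. ∎

**Theorem 3.8.** *Let $s$ be a balanced spline whose $N$ knots and $N$ coefficients are together algebraically independent over $\mathbb Q$. Let $J$ be a compact interval containing the knots in its interior. If*

$$
N>\tfrac38\,(n_1+4)(n_2+5),
$$

*then $s$ has positive distance from $\mathcal Y_{n_1,n_2}$ in $L^1(J)$.*

*Proof.* 1. Suppose that $f^{(i)}\in\mathcal Y_{n_1,n_2}$ and $f^{(i)}\to s$ in $L^1(J)$. We use (2.1) on $J$ only. The endpoints of $J$ now serve as the nodes with indices $0$ and $n_1+1$. After inserting unused nodes, we may assume that the other $n_1$ nodes lie in the interior of $J$. Put

$$
h^{(i)}_{j,\nu}=\big|g^{(i)}_j\big(x^{(i)}_\nu\big)\big| .
$$

Passing to a subsequence, we may assume the following:

- The signs $\epsilon_j$, and the set of pairs $(j,\nu)$ for which unit $j$ crosses in cell $\nu$, do not depend on $i$.
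- All crossing points converge, and $x^{(i)}_\nu\to x_\nu$. Some limit nodes may coincide.
- The heights converge, $h^{(i)}_{j,\nu}\to h_{j,\nu}\in[0,\infty]$.

Define $p_\pm$, $c$, $m_\pm$ and $X$ as in the proof of Theorem 3.4, using the limit nodes $x_1,\dots,x_{n_1}$ counted with multiplicity. Put $k=m_++2$, so that $N_+\le|X|+k$. Below we only use the $k$ nodes with indices $0,\dots,m_++1$ and the $n_2k$ heights at these nodes.

2. Let $\xi\in X$, say $x_\nu<\xi<x_{\nu+1}$. Let $U(\xi)$ be the set of units whose crossing in cell $\nu$ tends to $\xi$. For small fixed $\eta>0$ and large $i$, the function $f^{(i)}$ is linear on $[\xi-2\eta,\xi-\eta]$ and on $[\xi+\eta,\xi+2\eta]$. The right linear polynomial minus the left one equals

$$
\sum_{j\in U(\xi)}\epsilon_jw_j^{(i)}\big(t-z_j^{(i)}\big),
$$

where $z_j^{(i)}$ and $w_j^{(i)}$ are the crossing points and weights. Convergence of linear polynomials in $L^1$ on an interval implies convergence of their coefficients. So this difference tends to $\alpha_s(\xi)(t-\xi)$. Evaluation at the two nodes of the cell gives

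$$
\begin{aligned}
\sum_{j\in U(\xi)}\epsilon_jh^{(i)}_{j,\nu}&\to u(\xi):=\alpha_s(\xi)(\xi-x_\nu),\\
\sum_{j\in U(\xi)}\epsilon_jh^{(i)}_{j,\nu+1}&\to v(\xi):=\alpha_s(\xi)(x_{\nu+1}-\xi).
\end{aligned}\tag{3.4}
$$

Since $u(\xi)>0$, the set $U(\xi)$ contains a positive unit. Moreover,

$$
\frac{h^{(i)}_{j,\nu+1}}{h^{(i)}_{j,\nu}}\to\rho(\xi):=\frac{x_{\nu+1}-\xi}{\xi-x_\nu}\in(0,\infty),\qquad j\in U(\xi). \tag{3.5}
$$

Given the $k$ limit nodes, $\xi$ is a rational function of $\rho(\xi)$. Both $\xi$ and $\alpha_s(\xi)$ are rational functions of $u(\xi)$ and $v(\xi)$.

We partition $X$ into three sets. The set $X_\infty$ contains the points for which $h_{j,\nu}=\infty$ for some $j\in U(\xi)$. Of the other points, $X_1$ contains those with $|U(\xi)|=1$, and $X_2$ contains those with $|U(\xi)|\ge2$.

3. Consider the numbers $u(\xi),v(\xi)$ for $\xi\in X_1$ and $\rho(\xi)$ for $\xi\in X\setminus X_1$. They are limits of rational functions of the $p_+k$ heights of positive units. Together with the limit nodes, they determine all points of $X$ and the coefficients on $X_1$. Lemma 3.7 and algebraic independence give

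$$
|X|+|X_1|\le p_+k+k. \tag{3.6}
$$

4. Let $D_\infty$ of the heights have an infinite limit and let $D_0$ have a finite limit, so that $D_\infty+D_0=n_2k$. Collect the former in a vector $y^{(i)}$.

In all the sums (3.4), $\xi\in X$, keep only the terms belonging to $y^{(i)}$. This defines a vector $\mathbf My^{(i)}$ with a fixed integer matrix $\mathbf M$. Let $r$ be its rank. The omitted terms converge, so $\mathbf My^{(i)}$ converges to a vector $\mathbf z$ in the range of $\mathbf M$.

It follows that $y^{(i)}$ stays at bounded distance from $\ker\mathbf M$. All entries of $y^{(i)}$ tend to infinity. Hence replacing $y^{(i)}$ by its orthogonal projection onto $\ker\mathbf M$ does not change the limits (3.5) formed from its entries. The kernel has a rational basis of $D_\infty-r$ vectors. Thus the numbers $\rho(\xi)$, $\xi\in X_\infty$, are limits of rational functions in $D_\infty-r$ variables. By Lemma 3.7,

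$$
|X_\infty|\le D_\infty-r+k. \tag{3.7}
$$

5. For each $\xi\in X_2$, select two units $j\in U(\xi)$. Their limit heights at the ends of the cell are finite and satisfy $h_{j,\nu+1}=\rho(\xi)h_{j,\nu}$. A unit crosses at most once in each cell, so the $2|X_2|$ index pairs $(j,\nu+1)$ arising here are distinct.

By induction on $\nu$, these $2|X_2|$ heights can be recovered from the other finite heights and the $|X_2|$ ratios $\rho(\xi)$. Hence all finite limit heights lie in a field generated by $D_0-|X_2|$ numbers.

The range of $\mathbf M$ has a rational basis, so the entries of $\mathbf z$ lie in a field generated by $r$ numbers. By (3.4), each $u(\xi)$ and each $v(\xi)$ is an entry of $\mathbf z$ plus a signed sum of finite limit heights. After adjoining the limit nodes we obtain all points of $X$ and their coefficients. Therefore

$$
2|X|\le r+D_0-|X_2|+k. \tag{3.8}
$$

6. Adding (3.6), (3.7) and (3.8) gives $4|X|\le(p_++n_2+3)k$. We use $N_+\le|X|+k$ and repeat the argument for $-s(-t)$. This yields

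$$
4N_\pm\le(p_\pm+n_2+7)(m_\pm+2).
$$

As in the last step of the proof of Theorem 3.4, we conclude that

$$
8N\le(n_1+4)(3n_2+14)+4\le3(n_1+4)(n_2+5),
$$

contrary to the assumption. ∎

**Remark 3.9.** The distance in Theorem 3.8 depends continuously on the knots and coefficients. For $N$ above the stated bound, it is therefore positive on an open set of full measure among the balanced splines with knots in the interior of $J$. The same follows for the distance in $L^p(J)$, $1\le p\le\infty$.

## 4 Prescribed breakpoints with coefficients of comparable size

An active breakpoint may have an arbitrarily small coefficient compared with the others. We now leave the signs of the coefficients free and require only that their absolute values differ by at most a factor $R$. This factor may depend on the widths, but not on the positions of the breakpoints. Even this requirement halves the number in [6, Theorem 3.9], up to lower order terms.

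**Theorem 4.1.** *Let $n_1,n_2\ge1$ and $E=\lceil(n_1+1)/2\rceil$.*

*(a) For $N=n_1+(n_2-1)E$, every convex spline in $\Sigma_N$ belongs to $\mathcal Y_{n_1,n_2}$. In particular, any $N$ breakpoints can be prescribed with all coefficients equal to $1$.*

*(b) Let $N>n_1+(n_2+1)E$, $R\ge1$ and $Q=NR+1$. Then no function $f\in\mathcal Y_{n_1,n_2}$ satisfies*

$$
1\le|\alpha_f(Q^k)|\le R,\qquad k=1,\dots,N,
$$

*even if $f$ may have further breakpoints.*

*Proof.* (a) There are $E$ even cells. Choose the nodes among the knots so that each even cell contains $n_2-1$ knots and the odd cells contain none. Give each active knot in an even cell a positive one-point chain, with its coefficient as the weight. Now apply Corollary 2.3 with $p_+=n_2-1$ and $p_-=0$.

(b) Suppose that such an $f$ exists, and write it in the form (2.1). All cells can be covered by $E$ pairs of adjacent cells. Hence the two cells adjacent to some finite node $x$ contain at least $n_2+2$ of the points $Q^k$.

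Form a multigraph whose vertices are these points and one additional vertex $*$. A unit that crosses at two of the points gives an edge between them. A unit that crosses at exactly one gives an edge from that point to $*$. There are at least $n_2+3$ vertices and at most $n_2$ edges. So there are two components $S$ and $S'$ that do not contain $*$.

Every point has a nonzero coefficient and therefore lies on an edge. Edges within $S$ or $S'$ join points on opposite sides of $x$. Thus both components have points on both sides of $x$. We may assume that $\xi^*:=\max S>\max S'$, and then $0<x<\xi^*/Q$.

Each unit that crosses at a point of $S$ does so at exactly two points of $S$. By (2.2) and (2.3),

$$
\sum_{\xi\in S}\alpha_f(\xi)(\xi-x)=0.
$$

The term for $\xi^*$ has absolute value at least $(Q-1)\xi^*/Q=NR\,\xi^*/Q$. There are at most $N-1$ other terms, each of absolute value at most $R\,\xi^*/Q$. This is a contradiction. ∎

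Part (b) with $R=1$ shows that part (a) is sharp up to $n_1+2$ knots. The constant is therefore $\frac12$ for convex splines, and one change from convexity to concavity lowers it to $\frac38$.

## 5 Two hidden layers with several outputs

Finally, we replace the signs $\epsilon_j$ in (2.1) by vectors $\mathbf a_j\in\mathbb R^d$ and let $q$ take values in $\mathbb R^d$. Let $N_d(n_1,n_2)$ be the largest $N$ such that this model contains every CPL curve $\mathbb R\to\mathbb R^d$ with $N$ knots.

The parameter count allows the constant $\frac1{d+1}$, and the true constant is again smaller. For $d\ge2$, the loss comes entirely from the number of chains. The directions of the coefficients cause no further loss of leading order.

**Theorem 5.1.** *For $d\ge2$, $n_1\ge1$ and $n_2\ge2d$,*

$$
n_1+\Big(\Big\lfloor\frac{n_2}{d}\Big\rfloor-2\Big)\Big\lceil\frac{n_1+1}{2}\Big\rceil\ \le\ N_d(n_1,n_2)\ \le\ \frac{(n_1+2)n_2}{2d}+n_1+n_2 .
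$$

*Proof.* 1. Take a curve with $N$ integer knots whose $dN$ coefficient entries are algebraically independent over $\mathbb Q$. Suppose that it is represented, and let $e\le n_1$ of its knots be nodes. By Lemma 2.1(a), the crossings form $C\le n_2(n_1+2)/2$ chains.

The coefficients at the other $N-e$ knots are rational functions of one weight per chain, the entries of the $\mathbf a_j$, and the nodes, provided that we form the chains only from crossings at these knots. The bound on $C$ holds for this choice as well. Since $e$ nodes are integers,

$$
d(N-e)\le C+dn_2+n_1-e .
$$

Hence $dN\le C+dn_2+dn_1$, which is the upper bound.

2. For the lower bound, put $k=\lfloor n_2/d\rfloor-1$. Choose the nodes among the knots so that each even cell contains $k-1$ knots and the odd cells contain none.

Choose a linear hyperplane $H\subset\mathbb R^d$ that contains none of the nonzero coefficient vectors, and a vector $\mathbf e\notin H$. Choose also vectors $\mathbf v_1,\dots,\mathbf v_d$ that span $H$ and have sum zero. We use $dk$ units, indexed by $(i,j)$ with $1\le i\le d$ and $1\le j\le k$. Their output vectors are

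$$
\mathbf a_{i,j}=\mathbf v_i+\eta\,\tau_{i,j}\,\mathbf e,\qquad
\tau_{1,j}=j,\quad \tau_{2,j}=\tfrac12-j,\quad \tau_{i,j}=0\ \ (i\ge3),
$$

with a small $\eta>0$.

Write each nonzero coefficient as $\sum_i\beta_i\mathbf v_i+\gamma\mathbf e$, where $\gamma\ne0$. In each even cell, number the active knots by $j=1,2,\dots$, starting with those for which $\gamma>0$. Assign the units $(1,j),\dots,(d,j)$ to knot $j$, but use $(2,j+1)$ in place of $(2,j)$ if $\gamma<0$. No unit is used twice in the cell.

Let $\tau_1,\dots,\tau_d$ be the values of $\tau$ for the units assigned to a knot. Their sum is $\frac12\operatorname{sign}\gamma$. The weights

$$
w_i=\beta_i+T,\qquad T=\frac{\gamma/\eta-\sum_i\tau_i\beta_i}{\sum_i\tau_i},
$$

combine the $d$ output vectors to the required coefficient. Since $T\to+\infty$ as $\eta\to0$, a single sufficiently small $\eta$ makes the weights at all knots positive.

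Each unit now has only one-point chains in distinct even cells, so Lemma 2.1(b) applies. The coordinates of the remainder lie in $S(\mathbf x)$. By Lemma 2.2 they require $d$ further units, and $dk+d\le n_2$. ∎
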